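\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\Sd}{\mathbb{S}_p^d}
\newcommand{\SZ}{\bar{\mathbb{S}}_p^Z}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Fourth Smoothing of the Superquantile:\\ When Regularization and Noise Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
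\maketitle

\begin{abstract}
Laguel, Pillutla, Malick and Harchaoui listed four natural ways to smooth the superquantile (or conditional value-at-risk) of $n$ numbers, and showed that three of them amount to the same separable regularization. In this paper, we determine how these three relate to the fourth, which adds noise to the data and takes an expectation. Let $k=n(1-p)$ be the size of the tail. For $n\ge4$ and $1<k<n-1$, no separable regularizer is reproduced by any noise, even with dependent coordinates. More generally, for $n\ge 4$, simplices are the only permutahedra on which such an equivalence is possible. The smoothings are nevertheless close: for log-concave kernels and $2\le k\le n-2$, the best noise achieves a uniform error of exact order $1/k$, whatever $n$. Finally, equality can be restored by averaging over the level $p$. The spectral risk measures for which this works for all regularizers and all sample sizes are exactly those with an exponential spectrum.
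\end{abstract}

\section{Introduction}

\subsection{Smoothing the Superquantile: Regularization or Noise}

The superquantile \cite{RU} is a nonsmooth function of the data, so it is often smoothed before being passed to a gradient-based solver. One can start from its dual or its variational representation, and one can use convolution or infimal convolution. Laguel et al.\ \cite[Sec.~4.4]{LPMH} compare the four resulting schemes and prove that three are equivalent: each subtracts a separable regularizer in the dual representation. They set aside the fourth, the convolution of the superquantile itself, on computational grounds. We ask whether this fourth scheme is really different from the others.

For the maximum, which is the superquantile with one point in the tail, it need not be: entropic regularization and Gumbel noise both give the log-sum-exp function \cite{McF}. In general, smoothing by noise corresponds to some regularizer, usually implicit and nonseparable \cite{HS,Berthet}, and the converse holds in dimension one \cite{ALST}. The converse is known to fail for the logarithmic barrier \cite{HS}, for Tsallis entropies \cite{KT}, and, with uniform error bounds, for sparsemax and entmax \cite{JST}. These negative results treat particular regularizers on the simplex, by exhibiting a mixed derivative or difference of the wrong sign. They leave open whether a well-chosen regularizer could do for the superquantile what the entropy does for the maximum.

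Our contributions, section by section, are the following.
\begin{itemize}
\item In Section~\ref{sec:exact}, we show that there is no such regularizer for $n\ge4$. The result covers all separable regularizers at once, and all permutahedra, which underlie smoothed spectral risks \cite{Mehta} and differentiable sorting \cite{Blondel}. An example built on stable laws shows that it fails for $n=3$.
\item In Section~\ref{sec:approx}, we find the distance between the two kinds of smoothing, up to absolute constants, for log-concave kernels. This includes the Euclidean and Kullback--Leibler smoothings of \cite{LPMH}.
\item In Section~\ref{sec:mix}, we characterize the mixtures of superquantiles for which all four schemes are equivalent, and we give the noise explicitly.
\end{itemize}

\subsection{Smoothed Superquantiles: Review and Notation}\label{sec:setting}

Fix $p\in[0,1)$ and write $k=n(1-p)$, which need not be an integer. The superquantile of $u\in\RR^n$ is
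\[
\Sp(u)=\frac1k\max_{q\in\Delta_k}q^\top u,\qquad \Delta_k=\Big\{q\in[0,1]^n:\ \sum_{i=1}^n q_i=k\Big\}.
\]
We call \emph{regularizer} a continuous, strictly convex, real-valued function on a compact interval, which is $[0,1]$ unless stated otherwise. We call \emph{noise} an integrable random vector of $\RR^n$; neither independence nor a density is assumed. A regularizer $d$ and a noise $Z$ define the smoothings
\begin{equation}\label{eq:two}
\Sd(u)=\frac1k\max_{q\in\Delta_k}\Big\{q^\top u-\sum_{i=1}^n d(q_i)\Big\}
\qquad\text{and}\qquad
\SZ(u)=\EE\,\Sp(u+Z).
\end{equation}
The first covers the three equivalent schemes of \cite[Cor.~6, Prop.~7]{LPMH}, with the smoothing parameter absorbed in $d$. The second is the fourth scheme. Additive constants play no role in optimization, so we compare functions through the oscillation $\osc f=\sup f-\inf f$ of their difference. Adding an affine function to $d$ changes $\Sd$ by a constant, so we may always assume $d(0)=d(1)=0$.

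The \emph{kernel} of $d$ is the function
\[
G(y)=\argmax_{0\le q\le1}\{yq-d(q)\}.
\]
For $0<q<1$, we have $G(y)=q$ if and only if $d'_-(q)\le y\le d'_+(q)$. Thus $G$ is a continuous distribution function with quantile function $d'_-$ and finite mean $d(1)-d(0)$. Every continuous distribution function with finite mean arises in this way, and $G$ is Lipschitz exactly when $d$ is strongly convex.

We use a hard count and a soft count of the entries of $u$ above a threshold $t$:
\[
N_u(t)=\#\{i:u_i>t\},\qquad M_u(t)=\sum_{i}G(u_i-t).
\]
For $0<k<n$, the maximizer in \eqref{eq:two} is
\begin{equation}\label{eq:threshold}
q_i=G(u_i-t),\qquad\text{for any $t$ such that $M_u(t)=k$},
\end{equation}
because this point is feasible and maximizes the Lagrangian with multiplier $t$; compare \cite[Lem.~4]{LPMH}. If $d(0)=0$, the optimal value is $kt+\int_t^\infty M_u$. This gives the first of the two formulas
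\begin{equation}\label{eq:layer}
k\,\Sd(u)=\int_\RR\big[\min\{k,M_u(t)\}-k\mathbf 1_{t<0}\big]\dd t,\qquad
k\,\Sp(u)=\int_\RR\big[\min\{k,N_u(t)\}-k\mathbf 1_{t<0}\big]\dd t,
\end{equation}
and the second follows by sorting $u$. The integrals also give the corresponding maxima over $\Delta_k$ when $k\in\{0,n\}$, where $\Delta_k$ is a point.

\section{Exact Equivalence at a Fixed Level}\label{sec:exact}

We state the classification in Section~\ref{sec:statement}. In Section~\ref{sec:windows}, we show that one noise has to account for several low-dimensional problems at once. In Section~\ref{sec:proof}, we show that these requirements conflict.

\subsection{From Superquantiles to Ordered Weights}\label{sec:statement}

Consider weights $\sigma_1\ge\dots\ge\sigma_n$. The permutahedron $\Pi_\sigma$ is the convex hull of the permutations of $\sigma$. Its support function is $h_\sigma(u)=\sum_i\sigma_iu_{[i]}$, where $u_{[1]}\ge\dots\ge u_{[n]}$ are the sorted entries of $u$. For a regularizer $d$ on $[\sigma_n,\sigma_1]$ and a noise $Z$, set
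\[
F_\sigma(u)=\max_{q\in\Pi_\sigma}\Big\{q^\top u-\sum_id(q_i)\Big\},\qquad H_\sigma(u)=\EE\,h_\sigma(u+Z).
\]
The function $F_\sigma$ is differentiable, and its gradient is the unique maximizer. The superquantile corresponds to the weights $\sigma^k_i=\min\{k,i\}-\min\{k,i-1\}$, for which $\Pi_{\sigma^k}=\Delta_k$, $F_{\sigma^k}=k\,\Sd$ and $H_{\sigma^k}=k\,\SZ$.

\begin{thm}[Only simplices]\label{thm:main}
Let $n\ge4$ and $\sigma_1>\sigma_n$. There exist a regularizer and a noise such that $F_\sigma-H_\sigma$ is constant if and only if $\sigma_2=\sigma_n$ or $\sigma_1=\sigma_{n-1}$, that is, if and only if $\Pi_\sigma$ is a simplex.
\end{thm}

\begin{cor}[The fourth smoothing is different]\label{cor:main}
Let $n\ge4$ and $1<n(1-p)<n-1$. For every regularizer $d$ and every noise $Z$, the function $\Sd-\SZ$ is not constant.
\end{cor}

At the remaining levels, the superquantile is the maximum, or a combination of the mean and the minimum, and the Gumbel construction applies. The condition $n\ge4$ is also needed.

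\begin{example}[An exception with three data points]
Take $n=3$ and $p=1/2$, so that $\sigma^k=(1,\frac12,0)$. With $\zeta=e^{\mathrm i\pi/3}$, consider the distribution functions
\[
G(y)=\frac3{2\pi}\arg(1+\zeta^2e^y),\qquad K(x)=\frac3\pi\arg(1+\zeta e^x).
\]
The first is Lipschitz with exponential tails, so it is the kernel of a strongly convex regularizer. Put $a_i=e^{u_i}$, $s_1=a_1+a_2+a_3$, $s_2=a_1a_2+a_1a_3+a_2a_3$ and $t=\log(s_2/s_1)$. Since $1+\zeta^2=\zeta$, we have $s_2+\zeta^2a_1s_1=(a_2+\zeta a_1)(a_3+\zeta a_1)$, and similarly for the other indices. Taking arguments,
\begin{equation}\label{eq:three}
G(u_i-t)=\frac12\sum_{j\ne i}K(u_i-u_j).
\end{equation}
These three numbers sum to $3/2$ because $K(x)+K(-x)=1$. By \eqref{eq:threshold}, they form $\nabla F_{\sigma^k}(u)$.

Now let $Z_i=\frac13\log S_i$, with $S_i$ i.i.d.\ positive stable variables of index $1/3$. For index $\alpha$, Lamperti's formula \cite{Lamperti,James} states that $(S_1/S_2)^\alpha$ has density $\frac{\sin\pi\alpha}{\pi\alpha}(r^2+2r\cos\pi\alpha+1)^{-1}$ on $r>0$. Hence $Z_1-Z_2$ has distribution function $K$. The weight that $h_{\sigma^k}$ gives to an entry is half the number of entries below it, so the right-hand side of \eqref{eq:three} is $\partial_iH_{\sigma^k}(u)$. Thus $\Sd-\SZ$ is constant.\qed
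\end{example}

\subsection{Reduction to a Few Data Points}\label{sec:windows}

We start with two reductions. First, permuting the coordinates of $Z$ uniformly at random replaces $F_\sigma-H_\sigma$ by an average of permuted copies of itself, which does not increase its oscillation. We may therefore assume that $Z$ is exchangeable. Second, the problem is invariant under increasing affine maps of the weights, and under the \emph{reflection} that replaces $(\sigma,d,Z,u)$ by $((-\sigma_n,\dots,-\sigma_1),d(-\,\cdot),-Z,-u)$.

A \emph{window} of $\sigma$ is a block $\tau=(\sigma_{j+1},\dots,\sigma_{j+m})$ of consecutive weights. We define $F_\tau$ and $H_\tau$ on $\RR^m$ with the same $d$ and with the noise $(Z_1,\dots,Z_m)$. Windows appear when some entries of $u$ go to infinity, a standard device in discrete choice. Here we can send entries in both directions.

\begin{lem}[Windows]\label{lem:window}
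Let $Z$ be exchangeable, and let $\tau$ be the window with indices $I=\{j+1,\dots,j+m\}$. Choose $w\in\RR^n$ with
\[
w_1>\dots>w_j>0=w_{j+1}=\dots=w_{j+m}>w_{j+m+1}>\dots>w_n .
\]
For $v\in\RR^m$, let $\hat v\in\RR^n$ equal $v$ on $I$ and $0$ elsewhere. Then, as $s\to+\infty$,
\[
F_\sigma(\hat v+sw)-s\,\sigma^\top w\to F_\tau(v)-\sum_{i\notin I}d(\sigma_i),\qquad
H_\sigma(\hat v+sw)-s\,\sigma^\top w\to H_\tau(v)+\EE[Z_1]\sum_{i\notin I}\sigma_i .
\]
In particular, $\osc(F_\tau-H_\tau)\le\osc(F_\sigma-H_\sigma)$.
\end{lem}

\begin{proof}
By the rearrangement inequality, $q^\top w$ attains its maximum $\sigma^\top w$ over $\Pi_\sigma$ exactly on the face where $q_I\in\Pi_\tau$ and $q_i=\sigma_i$ for $i\notin I$. For continuous $\phi$, compactness shows that $\max_{q\in\Pi_\sigma}\{\phi(q)+s(q-\sigma)^\top w\}$ decreases to the maximum of $\phi$ on this face. The first limit is the case $\phi(q)=q^\top\hat v-\sum_id(q_i)$. For the second, take $\phi(q)=q^\top(\hat v+Z)$, and use dominated convergence with the bound $\|\sigma\|_1\|\hat v+Z\|_\infty$, then exchangeability.
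\end{proof}

When the tail size is an integer, this already gives a quantitative obstruction.

\begin{prop}[Integer tail size]\label{prop:integer}
Let $k$ be an integer with $2\le k\le n-2$. For every regularizer and every noise,
\[
\osc(F_{\sigma^k}-H_{\sigma^k})\ \ge\ d(1/3)+d(2/3)-2d(1/2)\ >\ 0 .
\]
\end{prop}

\begin{proof}
We may assume that $d(0)=d(1)=0$ and that $Z$ is exchangeable and centered. The additive terms in Lemma~\ref{lem:window} then vanish. So, for each window $\tau$, the number $e_\tau=F_\tau(0)-H_\tau(0)$ lies between the infimum and the supremum of $F_{\sigma^k}-H_{\sigma^k}$. For $z\in\RR^3$,
\[
h_{(1,0,0)}(z)+h_{(1,1,0)}(z)=2z_{[1]}+z_{[2]}=\sum_{i<j}\max\{z_i,z_j\},
\]
and therefore $H_{(1,0,0)}(0)+H_{(1,1,0)}(0)=3H_{(1,0)}(0)$. The maximizer defining $F_\tau(0)$ has equal entries, and $e_{(1)}=0$. Hence
\[
3e_{(1,0)}-e_{(1)}-e_{(1,0,0)}-e_{(1,1,0)}=3d(1/3)+3d(2/3)-6d(1/2).
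\]
The left-hand side is at most three times the oscillation. The right-hand side is positive by strict convexity.
\end{proof}

A fractional tail size requires a finer argument.

\begin{prop}[Fractional tail size]\label{prop:frac}
Let $\sigma=(1,\theta,0,0)$ with $0<\theta<1$. For every regularizer and every noise, $F_\sigma-H_\sigma$ is not constant.
\end{prop}

The proof is in Appendix~\ref{app}. It computes in two ways the small probability that a very large entry is overtaken. The comparison forces $d$ to be the entropy on $(0,\theta)$, and the resulting choice probabilities are incompatible with the window $(1,\theta,0)$.

\subsection{Proof of the Classification}\label{sec:proof}

Suppose that $\sigma_1>\sigma_n$, that $Z$ is exchangeable, and that $F_\sigma-H_\sigma$ is constant. By Lemma~\ref{lem:window}, $F_\tau-H_\tau$ is constant for every window $\tau$. For a window $(a,b)$ with $a>b$, this shows that $x\mapsto\EE\max\{x+Z_1,Z_2\}$ is differentiable, so $Z_1-Z_2$ has no atom. Ties thus have probability zero, and the maximizer $q$ defining $F_\tau(v)$ satisfies
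\begin{equation}\label{eq:rank}
q_i=\EE\big[\tau_{\operatorname{rank}_i(v+Z)}\big],
\end{equation}
where the largest entry has rank $1$.

\begin{lem}[Three distinct weights]\label{lem:three}
In this situation, suppose that $\sigma$ takes at least three values. Then it takes exactly three values $a>b>c$, the value $b$ occurs once, $Z_1-Z_2$ is unbounded, $d'_+(c)=-\infty$ and $d'_-(a)=+\infty$.
\end{lem}

\begin{proof}
Let $\tau$ be a nonconstant window of length $m$, let $\bar\tau$ be the mean of its first $m-1$ entries, and take $v=(0,\dots,0,-x)$. By uniqueness, the first $m-1$ entries of the maximizer $q$ are equal. Thus $q_m=\tau_m+s$, where $s\in[0,\tau_1-\tau_m]$ minimizes the convex function $xs+d(\tau_m+s)+(m-1)\,d\big(\bar\tau-\frac s{m-1}\big)$. It follows that
\begin{equation}\label{eq:sat}
q_m=\tau_m\iff x\ge d'_-(\bar\tau)-d'_+(\tau_m).
\end{equation}
Let $\omega\in(0,+\infty]$ be the essential supremum of $Z_1-Z_2$. If $\tau_{m-1}>\tau_m$, then \eqref{eq:rank} shows that $q_m=\tau_m$ if and only if $x\ge\omega$. For such windows, therefore, $\omega=d'_-(\bar\tau)-d'_+(\tau_m)$.

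Let $a>b>c$ be the three largest values of $\sigma$. The windows $(b,c)$ and $(a,b,\dots,b,c)$ give
\[
\omega=d'_-(b)-d'_+(c)=d'_-(\bar\tau)-d'_+(c)\qquad\text{for some }\bar\tau\in(b,a).
\]
Since $d'_-(b)<d'_-(\bar\tau)$ are finite, we get $d'_+(c)=-\infty$ and $\omega=+\infty$. In particular $c$ is the endpoint $\sigma_n$, so there are exactly three values. Reflection gives $d'_-(a)=+\infty$.

Suppose that $b$ occurs at least twice. For the window $(a,b,b)$, the threshold $x_0$ in \eqref{eq:sat} is finite, and \eqref{eq:rank} gives $Z_3\le\max\{Z_1,Z_2\}+x_0$ almost surely. By reflection, the window $(b,b,c)$ gives $Z_3\ge\min\{Z_1,Z_2\}-x_1$ for some finite $x_1$. By exchangeability, both spacings between the sorted values of $Z_1,Z_2,Z_3$ are bounded. This contradicts $\omega=+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sigma_2=\sigma_n$ or $\sigma_1=\sigma_{n-1}$, we can reduce to $\sigma=(1,0,\dots,0)$. With $d(q)=q\log q$ and i.i.d.\ standard Gumbel noise, both $F_\sigma$ and $H_\sigma$ equal $\log\sum_ie^{u_i}$ up to a constant.

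Otherwise, suppose that $F_\sigma-H_\sigma$ is constant. If $\sigma$ takes two values, each occurs at least twice. After an affine map, $(1,1,0,0)$ is a window, which contradicts Proposition~\ref{prop:integer}. If $\sigma$ takes more values, Lemma~\ref{lem:three} gives $\sigma=(a,\dots,a,b,c,\dots,c)$. Since $n\ge4$, after an affine map and possibly a reflection, some $(1,\theta,0,0)$ with $0<\theta<1$ is a window. This contradicts Proposition~\ref{prop:frac}.
\end{proof}

\section{Approximate Equivalence}\label{sec:approx}

We now ask how well a noise can imitate a given regularizer. A natural choice is to take $-Z_1,\dots,-Z_n$ i.i.d.\ with distribution function $G$. We call this the \emph{matched noise}; it satisfies $\EE N_{u+Z}(t)=M_u(t)$.

The inequality $\SZ\le\Sd$ is then an instance of classical bounds for maxima with given marginals \cite{LR,MN}. In the other direction, the correlation gap of uniform matroids \cite{Yan} gives a relative error of order $k^{-1/2}$ for independent nonnegative variables. For an i.i.d.\ sample, which is the case $u=0$, a bias of order $1/n$ is known when the quantile function is Lipschitz \cite{Levy}. We obtain the rate $1/k$ uniformly in $u$, and we show that no other noise has a better rate.

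\begin{assumption}[Log-concave kernel]\label{ass:lc}
The regularizer is twice differentiable on $(0,1)$ with $d''>0$, the function $g=1/d''$ is concave, and $d(0)=d(1)=0$. We write $\nu=d''(1/2)$.
\end{assumption}

Equivalently, $G$ has a centered log-concave density, whose value at the median is $1/\nu$. Thus $\nu$ acts as the smoothing parameter. Examples are $\frac\nu2q(q-1)$, $\frac\nu2q\log q$ and the binary entropy, whose matched noises are uniform, exponential and logistic.

\begin{thm}[Distance between the smoothings]\label{thm:dist}
Let Assumption~\ref{ass:lc} hold and let $p\in(0,1)$.
\begin{enumerate}
\item[(i)] The matched noise satisfies $0\le\Sd(u)-\SZ(u)\le2\nu/k$ for all $n$ and all $u\in\RR^n$.
\item[(ii)] There is an absolute constant $c>0$ such that, if $2\le k\le n-2$, every noise satisfies $\osc(\Sd-\SZ)\ge c\,\nu/k$. For integer $k$, one can take $c=1/36$.
\end{enumerate}
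\end{thm}

\begin{proof}
Since $g$ is positive and concave with $g(1/2)=1/\nu$, we have
\begin{equation}\label{eq:g}
2\min\{q,1-q\}/\nu\ \le\ g(q)\ \le\ 2/\nu .
\end{equation}

\emph{Upper bound.} Write $M=M_u$ and $N=N_{u+Z}$. Then $N(t)$ is a sum of independent Bernoulli variables with parameters $G_i=G(u_i-t)$, and its variance is $V(t)=\sum_iG_i(1-G_i)$. Put $X=N(t)-M(t)$ and $s=|M(t)-k|$. By \eqref{eq:layer},
\[
k\big(\Sd(u)-\SZ(u)\big)=\int_\RR\Gamma(t)\,\dd t,\qquad
\Gamma(t)=\min\{k,M(t)\}-\EE\min\{k,N(t)\}=\EE(\pm X-s)_+\ge0,
\]
where the sign is $+$ if $M(t)\le k$ and $-$ otherwise.

We use two properties of $V$. First, $G$ is Lipschitz, with $G'=g(G)$ wherever $0<G<1$. So \eqref{eq:g} gives
\begin{equation}\label{eq:V}
V(t)\le-\tfrac\nu2M'(t)\qquad\text{for almost every }t.
\end{equation}
Second, fix $t_0$ with $M(t_0)=k$ and let $V_0=V(t_0)$. The map $q\mapsto q(1-q)$ is $1$-Lipschitz, and the differences $G(u_i-t)-G(u_i-t_0)$ all have the same sign. Hence $|V(t)-V_0|\le s$.

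Next, the triangle and Cauchy--Schwarz inequalities give $\Gamma\le\frac12\EE|X|\le\min\{V,\sqrt V/2\}$. Moreover $(x-s)_+\le x^4/(9s^3)$ and $\EE X^4\le3V^2+V$. With $s_0=\max\{1,\sqrt{V_0}\}$, we obtain $\Gamma\le V\phi(s)$, where
\[
\phi(s)=\min\Big\{1,\frac1{2\sqrt{(V_0-s)_+}}\Big\}\ \text{ for }s\le s_0,\qquad
\phi(s)=\frac{3V_0+3s+1}{9s^3}\ \text{ for }s>s_0 .
\]
The integral of $\phi$ on $[0,s_0]$ is at most $1$. This is clear if $V_0\le1$, and otherwise the integral is at most $s_0-\sqrt{s_0^2-s_0}\le1$. The integral on $[s_0,\infty)$ is $\frac19\big(\frac{3V_0+1}{2s_0^2}+\frac3{s_0}\big)\le\frac59$. By \eqref{eq:V} and a change of variable,
\[
\int_\RR\Gamma\,\dd t\le\frac\nu2\int_\RR\phi(|M-k|)\,(-M')\,\dd t\le\nu\int_0^\infty\phi\le\frac{14}9\,\nu .
\]

\emph{Lower bound for integer $k$.} Concavity of $g$ and convexity of $x\mapsto1/x$ give $d''(\frac12+s)+d''(\frac12-s)\ge2\nu$. The bound of Proposition~\ref{prop:integer} is therefore
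\[
\int_0^{1/6}\big(\tfrac16-s\big)\big[d''(\tfrac12+s)+d''(\tfrac12-s)\big]\dd s\ \ge\ \frac\nu{36}.
\]

\emph{Lower bound for real $k$.} By scaling, assume $\nu=1$. Write $k=j+\theta$ with $j$ an integer and $0<\theta\le1$. If $\theta\ge1/2$, then $(1,\theta,0,0)$ is a window of $\sigma^k$. Otherwise $(1,1,\theta,0)$ is a window, and the reflection $q\mapsto1-q$, which preserves Assumption~\ref{ass:lc}, turns it into $(1,1-\theta,0,0)$. By Lemma~\ref{lem:window}, it suffices to bound $\osc(F_\tau-H_\tau)$ from below for $\tau=(1,\theta,0,0)$, uniformly in $\theta\in[\frac12,1]$, $d$ and $Z$.

Suppose that this oscillation tends to $0$ along a sequence $(\theta_\ell,d_\ell,Z^\ell)$. By \eqref{eq:g} and concavity, along a subsequence, $\theta_\ell\to\theta$ and $g_\ell$ converges on $(0,1)$ to a concave $g$ satisfying \eqref{eq:g}. We have
\[
d_\ell(q)=-\int_0^1\frac{\min\{q,y\}-qy}{g_\ell(y)}\,\dd y,
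\]
and the numerator is at most $y(1-y)$. By dominated convergence, $d_\ell$ converges uniformly to a regularizer $d$ with $d''=1/g$. The functions $F_\tau$ then converge pointwise to the one defined by $(\theta,d)$.

We may take $Z^\ell$ exchangeable with coordinates summing to zero, since subtracting their mean changes $H_\tau$ by a constant. Lemma~\ref{lem:window} with a window of length one shows that $-d_\ell(\theta_\ell)$ is a limit of values of $F_\tau-H_\tau$. Hence $H_\tau(0)$ stays bounded. When $\sum_iz_i=0$, we have $h_\tau(z)\ge\frac23z_{[1]}\ge\frac29\|z\|_\infty$, so $\EE\|Z^\ell\|_\infty$ is bounded. Along a further subsequence, $Z^\ell$ converges in law to some $Z$, which is integrable by Fatou's lemma. The function $h_\tau(u+z)-h_\tau(z)$ is bounded and continuous in $z$, and Lipschitz in $\theta$ uniformly in $z$. Thus $H_\tau(u)-H_\tau(0)$ passes to the limit, and $F_\tau-H_\tau$ is constant for $(\theta,d,Z)$. This contradicts Theorem~\ref{thm:main}.
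\end{proof}

\begin{remark}[Comparison with the smoothing error]
By \eqref{eq:g}, $\Sd(0)-\Sp(0)=-d(1-p)/(1-p)\ge\nu p/4$. In the uniform norm, the two smoothings are therefore closer to each other than $\Sd$ is to the superquantile, by a factor of at least $np(1-p)/8$. In particular, the one-dimensional problem of \cite[Lem.~4]{LPMH} evaluates the fourth smoothing within $2\nu/k$ for any i.i.d.\ log-concave noise, without sampling.\qed
\end{remark}

\begin{remark}[Role of the assumption]
Strong convexity alone does not give (i). If $d$ has a kink at $1/2$, then $G=1/2$ on an interval. For $u=0$ and $p=1/2$, the function $\Gamma$ is of order $\sqrt n$ on an interval of the same length, so the matched noise has an error of order at least $k^{-1/2}$.\qed
\end{remark}

\section{Exact Equivalence for Mixtures of Levels}\label{sec:mix}

The discrepancies at different levels can cancel. We state when they do in Section~\ref{sec:spectral}, and prove the necessity of the condition in Section~\ref{sec:necessity}.

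\subsection{Smoothed Spectral Risk Measures}\label{sec:spectral}

A probability measure $\mu$ on $[0,1)$ defines the spectral risk measure $R=\int\Sp\,\mu(\dd p)$ \cite{Acerbi}. It weighs the $p$-quantile by the \emph{spectrum} $\int_{[0,p]}\mu(\dd p')/(1-p')$. Smoothing each level in the two ways of \eqref{eq:two}, and normalizing at the origin, gives
\[
R^d(u)=\int\big[\Sd(u)-\Sd(0)\big]\mu(\dd p),\qquad \bar R^Z(u)=\EE\big[R(u+Z)-R(Z)\big].
\]
Up to this normalization, $R^d$ is the kernel estimator of a spectral risk studied in \cite{BS}. It differs from the regularization $F_\sigma$ of Section~\ref{sec:exact}, which acts on the whole permutahedron at once.

We say that the spectrum is \emph{exponential with rate $\gamma\in\RR$} if $\mu(\dd p)=C(1-p)e^{\gamma p}\dd p$ on $(0,1)$ for some $C\ge0$, with the remaining mass at $p=0$. The spectrum is then of the form $\alpha+\beta e^{\gamma p}$, or $\alpha+\beta p$ in the limiting case $\gamma=0$. This class contains the exponential spectral risk measures used in finance and machine learning \cite{CD,Mehta} and, for $\gamma=0$, the mean--Gini risk measures.

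\begin{thm}[Exponential spectra]\label{thm:mix}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The spectrum is exponential.
\item[(ii)] For every $n$ and every regularizer $d$, there is an i.i.d.\ noise such that $R^d=\bar R^Z$ on $\RR^n$.
\item[(iii)] There are infinitely many $n$ such that, for every strongly convex regularizer $d$, some noise satisfies $R^d=\bar R^Z$ on $\RR^n$.
\end{enumerate}
For rate $\gamma$, statement (ii) holds when $-Z_i$ has distribution function
\begin{equation}\label{eq:tilt}
\tilde G=\frac{1-e^{-\gamma G/n}}{1-e^{-\gamma/n}}\quad\text{if }\gamma\ne0,\qquad \tilde G=G\quad\text{if }\gamma=0 .
\end{equation}
\end{thm}

Formula \eqref{eq:tilt} composes $G$ with an increasing bi-Lipschitz bijection of $[0,1]$, so it is a bijection of the continuous distribution functions with finite mean. For exponential spectra, therefore, every i.i.d.\ atomless noise also comes from a regularizer, and the four schemes are equivalent in both directions.

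For the proof, let $\Psi(s)=\int\min\{1,s/(1-p)\}\,\mu(\dd p)$ for $s\in[0,1]$, and let $\psi(s)=\Psi(s/n)$. The function $\Psi$ is continuous and concave. The measure $\kappa=-\Psi''$ on $(0,1)$ is the image of $\mu(\dd p)/(1-p)$ under $p\mapsto1-p$, so (i) says that $\kappa$ is a multiple of $e^{-\gamma s}\dd s$. Integrating \eqref{eq:layer} over the levels gives
\begin{equation}\label{eq:psi}
R^d(u)=\int_\RR\big[\psi(M_u)-\psi(M_0)\big]\dd t,\qquad
\bar R^Z(u)=\int_\RR\EE\big[\psi(N_{u+Z})-\psi(N_Z)\big]\dd t .
\end{equation}
Fubini's theorem applies because $M_u$ lies between the translates of $M_0$ by $\pm\|u\|_\infty$, and likewise for $N_{u+Z}$ and $N_Z$.

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
Let $\gamma\ne0$ and $r=e^{-\gamma/n}$, so that $\psi(s)=c_0+c_1s+c_2r^s$. For the noise \eqref{eq:tilt}, independence gives
\[
\EE\,r^{N_{u+Z}(t)}=\prod_i\big(1-(1-r)\tilde G(u_i-t)\big)=\prod_ir^{G(u_i-t)}=r^{M_u(t)} .
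\]
Hence $\EE\psi(N_{u+Z}(t))-\psi(M_u(t))=\sum_ib(u_i-t)$ with $b=c_1(\tilde G-G)$. If $\gamma=0$, then $\psi$ is quadratic, and the same identity holds with $b$ a multiple of $G(1-G)$. In both cases $b$ is integrable, so the integral of this difference does not depend on $u$. We conclude by \eqref{eq:psi}.
\end{proof}

\subsection{Necessity of Exponential Spectra}\label{sec:necessity}

Since (ii) clearly implies (iii), it remains to close the cycle.

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
We may assume $\kappa\ne0$. Throughout, $n$ is a large integer for which the property in (iii) holds, and $\psi_j=\psi(j+\cdot)$. Let $d$ be strongly convex, and let $Z$ be a corresponding noise, which we take exchangeable. We first observe that, for $0\le j\le n-m$ and $v\in\RR^m$,
\begin{equation}\label{eq:W}
\int_\RR\big[\psi_j(M_v)-\psi_j(M_0)\big]\dd t=\int_\RR\EE\big[\psi_j(N_{v+Z})-\psi_j(N_Z)\big]\dd t,
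\end{equation}
where all counts involve $m$ entries. To see this, equate the increments of $R^d$ and $\bar R^Z$ between $sw$ and $\hat v+sw$, and apply Lemma~\ref{lem:window} at each level. The increments at each level are bounded by $\|v\|_\infty$, so dominated convergence applies. The window of $\sigma^k$ is the weight vector of tail size $k'=\min\{m,(k-j)_+\}$, and $\min\{k',\cdot\}$ differs from $\min\{k,j+\cdot\}$ by a constant on $[0,m]$. Then \eqref{eq:layer} gives \eqref{eq:W}. Note that \eqref{eq:W} is linear in $\psi_j$, and that it also holds when $\psi_j$ is replaced by any affine function.

\smallskip
\textit{Claim 1: The support of $\kappa$ is infinite.}
Otherwise, let $s_0$ be an atom of $\kappa$, and put $j=\lceil ns_0\rceil-2$ and $k'=ns_0-j\in(1,2]$. For large $n$, the restriction of $\psi_j$ to $[0,4]$ is an affine function plus a positive multiple of $\min\{k',\cdot\}$. Then \eqref{eq:W} with $m=4$ contradicts Corollary~\ref{cor:main}.

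\smallskip
For $0\le j\le n-2$, let $\lambda_j=2\psi_j(1)-\psi_j(0)-\psi_j(2)\ge0$. By concavity, $\lambda_j=0$ exactly when $\psi_j''=0$ on $(0,2)$.

\smallskip
\textit{Claim 2: $\lambda_i\psi_j''=\lambda_j\psi_i''$ on $(0,2)$ for all $i,j$.}
Subtract an affine function from $\lambda_i\psi_j-\lambda_j\psi_i$ to obtain a continuous function $\chi$ that vanishes at $0$, $1$ and $2$. For $m=2$, the hard counts take only these three values. So \eqref{eq:W} with $v=(x,0)$ shows that
\[
I(x)=\int_\RR\chi\big(G(y+x)+G(y)\big)\dd y
\]
does not depend on $x$. This statement no longer involves the noise, and it holds for every Lipschitz distribution function $G$ of a compactly supported law. By bounded convergence, it extends to the step function equal to $0$, $a$, $b$, $1$ on $(-\infty,0)$, $[0,1)$, $[1,2)$, $[2,\infty)$. For this function, $I(1)=I(2)$ reads
\[
\chi(a+b)-\chi(b)=\chi(1+a)\qquad\text{for }0\le a\le b\le1 .
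\]
Taking $a=2^{-\ell}$ shows that $\chi$ is affine on each grid $\{a,2a,\dots,1\}$. By continuity it is affine on $[0,1]$, hence zero there. Taking $b=a$ gives $\chi(x)=\chi(2x-2)$ on $[1,2]$, and iterating this map sends every $x<2$ into $[0,1]$. Thus $\chi=0$.

\smallskip
\textit{Claim 3: There is $r_n>0$ such that $\kappa(A+1/n)=r_n\kappa(A)$ for all Borel sets $A\subset(0,1-1/n)$.}
Let $J=\{j:\lambda_j>0\}$. For large $n$, $J$ contains an index $j_0$ with $1\le j_0\le n-3$. By Claim 2, there is a measure $\rho$ on $(0,2)$ with $-\psi_j''=\lambda_j\rho$ for all $j$. By Claim 1, $\rho$ charges $(0,1)$ or $(1,2)$. If it charges $(1,2)$, then $-\psi''$ charges $(j_0+1,j_0+2)$, and looking at $\psi_{j_0+1}$ shows that $\rho$ charges $(0,1)$. The converse follows from $\psi_{j_0-1}$. So $\rho$ charges both intervals, and the same overlap shows that the neighbors of an index in $J$ are in $J$. Hence all the $\lambda_j$ are positive. Computing the mass of $(j+1,j+2)$ in two ways gives $\lambda_{j+1}/\lambda_j=\rho((1,2))/\rho((0,1))=:r_n$, and the claim follows.

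\smallskip
Finally, let $\varphi$ be smooth with compact support in $(0,1)$. By Claim 3, as $n\to\infty$ along our sequence,
\[
n(r_n-1)\int\varphi\,\dd\kappa=n\int\big[\varphi(s-1/n)-\varphi(s)\big]\kappa(\dd s)\longrightarrow-\int\varphi'\,\dd\kappa .
\]
Since $\kappa\ne0$, the numbers $n(r_n-1)$ have a finite limit $-\gamma$. Thus $\kappa'=-\gamma\kappa$ in the sense of distributions, and $\kappa$ is a multiple of $e^{-\gamma s}\dd s$.
\end{proof}

\begin{remark}[One regularizer is not enough]
In (iii), ``every regularizer'' cannot be replaced by ``some regularizer''. Take a quadratic spectrum, so that $\psi$ is cubic, a kernel with $G(y)+G(-y)=1$, and the matched noise. Then $\EE\psi(N_{u+Z})-\psi(M_u)$ is a sum $\sum_ib(u_i-t)$ with $b$ integrable, plus a multiple of $M_uV$, where $V$ is the variance of $N_{u+Z}$. We have $\int M_uV\dd t=\sum_{i,j}A(u_i-u_j)$ with $A(x)=\int G(x+y)G(y)(1-G(y))\dd y$. By symmetry, $A(x)+A(-x)$ is constant, so $R^d=\bar R^Z$.\qed
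\end{remark}

\section{Conclusion}

We have compared the convolution smoothing of the superquantile with the three equivalent schemes of \cite{LPMH}. With at least four data points, it coincides with them only at the extreme levels, where the superquantile reduces to a maximum or a minimum. For log-concave kernels and $2\le k\le n-2$, the best uniform error is of order $\nu/k$, and independent noise attains it. For exponential spectra, and for no others, averaging over the levels removes the discrepancy for all regularizers and all sample sizes.

Three questions remain open: the complete list of exceptions for $n=3$, the best constants in Theorem~\ref{thm:dist}, and the case of regularizers that are infinite at an endpoint, paired with nonintegrable noise.

\appendix
\section{Proof of Proposition~\ref{prop:frac}}\label{app}

Suppose that $F_\sigma-H_\sigma$ is constant for $\sigma=(1,\theta,0,0)$ and an exchangeable noise, which we index as $(Z_0,Z_1,Z_2,Z_3)$. The permutahedron of each window of $\sigma$ is a set $\Delta_k$. So the maximizer for each nonconstant window satisfies both \eqref{eq:threshold} and \eqref{eq:rank}.

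Let $P(x)=\PP(Z_1-Z_0>x)$. By Lemma~\ref{lem:three}, we have $P>0$ and $0<G<1$ everywhere. Set $y_\pm=d'_\pm(\theta)$, so that $G^{-1}(\theta)=[y_-,y_+]$. As $x\to+\infty$, we write $P(x+o(1))$ for a quantity that, for every $\varepsilon>0$, eventually lies between $P(x+\varepsilon)$ and $P(x-\varepsilon)$.

\medskip
\textit{Claim 1: As $x\to+\infty$,}
\begin{equation}\label{eq:tails}
1-G(x+y_+)=(1-\theta)\,P(x+o(1)),\qquad G(y_--x)=\theta\,P(x+o(1)).
\end{equation}
For the window $(1,\theta)$ at the point $(x,0)$, the threshold $t$ satisfies
\[
1-G(x-t)=(1-\theta)P(x)=G(-t)-\theta .
\]
So $G(-t)$ tends to $\theta$ from strictly above, and $-t\to y_+$. For the window $(\theta,0)$ at the same point, the threshold satisfies
\[
G(-t)=\theta P(x)=\theta-G(x-t),
\]
and $x-t\to y_-$. Applying these identities at $x\pm\varepsilon$ and using the monotonicity of $G$ gives \eqref{eq:tails}.

\medskip
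For $m\in\{2,3\}$ and $v\in\RR^m$, define
\[
B=\#\{1\le j\le m:\ v_j+Z_j>x+Z_0\},\qquad L(v)=y_++\min\{t:M_v(t)=\theta\}.
\]
Note that $\EE B=\sum_jP(x-v_j)$.

\medskip
\textit{Claim 2: For fixed $v$, as $x\to+\infty$,}
\begin{align}
\PP(B\ge1)&=P(x-v_1+o(1))+P(x-v_2+o(1))&&\text{if }m=2,\label{eq:a}\\
\PP(B\ge1)+\tfrac\theta{1-\theta}\PP(B\ge2)&=P(x-L(v)+o(1))&&\text{if }m\in\{2,3\}.\label{eq:b}
\end{align}
Consider the window $(\theta,0,0)$ at the point $(x,v)$. The first weight $G(x-t)=\theta\,\PP(B=0)$ tends to $\theta$ from strictly below, so $x-t\to y_-$. The other two weights sum to $\theta\,\PP(B\ge1)=\sum_jG(v_j-t)$, and \eqref{eq:tails} gives \eqref{eq:a}.

Next consider the window $(1,\theta,0)$ or $(1,\theta,0,0)$ at the point $(x,v)$. We have
\[
(1-\theta)\PP(B\ge1)+\theta\,\PP(B\ge2)=1-G(x-t)=M_v(t)-\theta .
\]
So $M_v(t)$ tends to $\theta$ from strictly above, and $t\to L(v)-y_+$. Then \eqref{eq:tails} gives \eqref{eq:b}.

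\medskip
\textit{Claim 3: There is $\lambda>0$ such that $e^{\lambda L(v)}=\sum_je^{\lambda v_j}$ for all $v\in\RR^m$ and $m\in\{2,3\}$.}
Let $c_m=d'_+(\theta)-d'_+(\theta/m)>0$ be the value of $L$ at the origin of $\RR^m$. For $v=(0,0)$ and large $x$, \eqref{eq:b} gives
\[
P(x-c_2/2)\le\frac{\PP(B\ge1)}{1-\theta}\le\frac{2P(x)}{1-\theta}.
\]
By iterating this bound, we see that the nondecreasing functions $y\mapsto P(\ell-y)/P(\ell)$ stay bounded away from $0$ and $\infty$ at each $y$ as $\ell\to\infty$. By Helly's selection theorem, they converge pointwise along a subsequence to a nondecreasing function $f\colon\RR\to(0,\infty)$.

Put $x=\ell-y$. Along this subsequence, $P(x-a+o(1))/P(\ell)\to f(y+a)$ whenever $f$ is continuous at $y+a$. Fix $v$, and take $y$ such that $f$ is continuous at $y+L(v)$ and at each $y+v_j$. This excludes only countably many $y$. If $m=2$, then \eqref{eq:a} gives
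\[
\PP(B\ge2)=\EE B-\PP(B\ge1)=o(P(\ell)).
\]
A union bound over pairs gives $\PP(B\ge2)=o(P(\ell))$ for $m=3$ as well. In both cases, the left-hand side of \eqref{eq:b} is $\EE B+o(P(\ell))$. Dividing by $P(\ell)$, we obtain
\begin{equation}\label{eq:f}
f(y+L(v))=\sum_jf(y+v_j).
\end{equation}
After replacing $f$ by its right-continuous version, \eqref{eq:f} holds for all $y$ and $v$.

Taking $v=0$ gives $f(ic_2+jc_3)=2^i3^jf(0)$ for all integers $i,j$. Since $f$ is nondecreasing, the numbers $ic_2+jc_3$ and $i\log2+j\log3$ never have opposite signs. This forces $(\log2,\log3)=\lambda(c_2,c_3)$ for some $\lambda>0$. The numbers $ic_2+jc_3$ are then dense in $\RR$, so $f(y)=f(0)e^{\lambda y}$. The claim follows from \eqref{eq:f}.

\medskip
\textit{Claim 4: There is $C>0$ such that $G(y)=Ce^{\lambda y}$ whenever $G(y)<\theta$.}
Let $A(q)=e^{\lambda d'_+(q)}$. Given positive $q_1,\dots,q_m$ with sum $\theta$, take $v_j=d'_+(q_j)$. Then $M_v(0)=\theta$ and $M_v(t)>\theta$ for $t<0$, so $L(v)=y_+$. Claim 3 gives $\sum_jA(q_j)=e^{\lambda y_+}$. Comparing $m=2$ with $m=3$ yields $A(q_1+q_2)=A(q_1)+A(q_2)$ whenever $q_1+q_2<\theta$. Since $A$ is monotone, it is linear on $(0,\theta)$, which proves the claim.

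\medskip
We can now conclude. Let $u\in\RR^3$ and $a_i=e^{\lambda u_i}$. For the windows $(\theta,0)$ and $(\theta,0,0)$, all entries of the maximizer are positive, hence smaller than $\theta$. By Claim 4 and \eqref{eq:rank}, entry $i$ of $u+Z$ exceeds entry $j$ with probability $a_i/(a_i+a_j)$, and is the largest of the three with probability $a_i/(a_1+a_2+a_3)$.

In the window $(1,\theta,0)$, an entry that exceeds exactly $r$ others receives the weight $\theta r+(1-2\theta)\mathbf 1_{r=2}$. The maximizer for this window therefore satisfies
\[
\frac{q_i}{a_i}=\sum_{j\ne i}\frac\theta{a_i+a_j}+\frac{1-2\theta}{a_1+a_2+a_3}.
\]
Fix $a_2\ne a_3$. Then
\[
\frac{q_2}{a_2}-\frac{q_3}{a_3}=\frac\theta{a_1+a_2}-\frac\theta{a_1+a_3}\ne0
\]
for every $a_1$. But as $a_1\to\infty$, the weights $q_2$ and $q_3$ tend to $\theta a_2/(a_2+a_3)$ and $\theta a_3/(a_2+a_3)$, both smaller than $\theta$. For large $a_1$, Claim 4 and \eqref{eq:threshold} thus give $q_2/a_2=q_3/a_3$. This contradiction completes the proof.\qed

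\end{document}
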